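\documentclass[10pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\f}{\mathbf{f}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{{\rm e}}

\title{A short proof and the exact range of the approximation property for aggregation in block Toeplitz multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider block circulant and block Toeplitz matrices generated by a trigonometric polynomial that is positive definite except at one point, where its kernel is spanned by a vector $q$. Bolten, Donatelli, Ferrari and Furci state that aggregation by $q$ has the approximation property uniformly in the matrix size, and that the scalar coarse symbol vanishes to the same order as the smallest eigenvalue function. Both statements fail for the biharmonic stencil, so neither can be proved as printed. We prove in a few lines, from Lagrange's identity, that the two conclusions are equivalent and that both hold whenever the zero has order two. Equality of the orders is then necessary and sufficient for optimality of the two-grid method with one suitably damped block Jacobi step. For circulant matrices it also gives an optimal V-cycle with the standard scalar components on the coarser levels. Finally, for circulant matrices, a modified grid transfer operator restores both conclusions under the original hypothesis alone.
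\end{abstract}

\noindent 65N55 (multigrid methods), 65F10 (iterative methods), 15B05 (Toeplitz matrices)

\section{Introduction}\label{sec:intro}

In this paper, we give a short analysis of the aggregation that turns a block Toeplitz linear system into a scalar one. Such systems come from high order finite element and spline discretizations. Their symbol $\f$ is matrix-valued, and in the typical case it is singular at a single point $\theta_0$, with a kernel spanned by one unit vector $q$.

Grid transfer operators that keep the block structure on all levels are analysed in \cite{DFFSS,BDFF22}. Aggregation to a scalar problem is due to An and Su \cite{AnSu}, who study the Two-Grid Method (TGM); we have not had access to their full text and do not compare their hypotheses with ours. Bolten, Donatelli, Ferrari and Furci \cite{BDFF} combine the operator $I_n\otimes q$ with a block Jacobi smoother. Their main convergence result, \cite[Theorem 5]{BDFF}, states that the approximation property holds with a constant independent of $n$. The passage to the V-cycle uses \cite[Theorem 2]{BDFF}, which states that $q^H\f q$ and the smallest eigenvalue of $\f$ vanish at $\theta_0$ to the same order. All our references are to the arXiv version of March 2024.

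\emph{These two theorems are false in the stated generality}: Subsection \ref{ssec:counter} gives a counterexample with $2\times2$ blocks. Our first goal is therefore to prove the main theorem for every symbol for which it is true. Theorem \ref{thm:main} shows that the approximation property is uniform exactly when the two orders agree. They always agree for a zero of order two, which covers all the test problems of \cite{BDFF}.

The proof consists of one inequality in each direction. As in \cite{DFFSS,BDFF}, the question is reduced to the pointwise bound $I_d-qq^H\le\gamma\f(\theta)$. In \cite{BDFF} this bound is approached by separating cases in $\theta$ and in the test vector, and then by a limit argument. We obtain it for all test vectors at once from Lagrange's identity, with an explicit constant that is optimal for $2\times2$ blocks. Bounds on the quality of an aggregate through the lowest eigenvalues of a small matrix appear, in an algebraic setting, in the work of Napov and Notay \cite{NN11}.

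A second goal is to recover the convergence statements of \cite{BDFF}. With an admissible block Jacobi parameter, equality of the orders characterizes the optimality of the TGM. In the circulant case it also yields an optimal V-cycle with the standard scalar components. These deductions use known arguments \cite{RS,FVZ,Notay,McC,ADS}, which we write out so that no external multigrid theorem is needed. When the orders differ, we show for circulant matrices that it suffices to replace $q$ with $\adj(\f)q$.

Section \ref{sec:setting} fixes the notation. Section \ref{sec:analysis} treats the coarse symbol in Subsection \ref{ssec:symbol}, the smoother in Subsection \ref{ssec:smooth}, the main theorem in Subsection \ref{ssec:approx}, convergence in Subsection \ref{ssec:conv} and the modified operator in Subsection \ref{ssec:adj}. Examples are collected in Section \ref{sec:examples}, and Section \ref{sec:concl} closes the paper.

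\section{Multigrid methods and structured matrices}\label{sec:setting}

Let $A\ge0$ be a Hermitian matrix of size $N$, let $P\in\mathbb C^{N\times k}$ have rank $k<N$, and put $A_c=P^HAP$ and $\|x\|_A^2=x^HAx$. Since $A$ may be singular, systems are assumed consistent and errors are taken modulo $\ker A$ (see \cite{Xu} for the semidefinite theory). Thus the norm $\|\cdot\|_A$, the adjoint $^*$ and the spectral radius $\rho$ of an iteration matrix refer to the Hilbert space $\mathbb C^N/\ker A$.

Let $\Pi$ be the $A$-orthogonal projector onto the range of $P$. An error splits as $x=z+Py$ with $P^HAz=0$, and $\|Py\|_A=\|y\|_{A_c}$. Its restricted residual is $A_cy$. Hence a coarse solver with iteration matrix $E_c$, started from zero, turns $x$ into $Mx=z+PE_cy$. With $\eta=\|E_c\|_{A_c}$ we get
\begin{equation}\label{eq:M}
(I-\Pi)Mx=(I-\Pi)x,\qquad \|\Pi Mx\|_A\le\eta\|\Pi x\|_A .
\end{equation}
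The same holds for $M^*$, because $M$ is block diagonal in this orthogonal splitting. One post-smoothing step with iteration matrix $V$ completes the cycle $E=VM$. The TGM is the case $E_c=0$, and the V-cycle defines $E_c$ recursively. A method is \emph{optimal} if $\|E\|_A$ is bounded by a constant smaller than $1$, independent of the size and of the number of levels.

The \emph{approximation property} of \cite{RS} is the inequality
\begin{equation}\label{eq:AP}
\min_y\|x-Py\|_2^2\le\gamma\|x\|_A^2\qquad\forall x\in\mathbb C^N .
\end{equation}
If $G$ is the Euclidean orthogonal projector onto $\ker P^H$, then \eqref{eq:AP} reads $G\le\gamma A$. It holds for some finite $\gamma$ exactly when $\ker A$ lies in the range of $P$.

\subsection{Block circulant and block Toeplitz matrices}\label{ssec:block}

For a matrix-valued trigonometric polynomial $\g(\theta)=\sum_j\hat\g_j\e^{\iota j\theta}$, $\iota^2=-1$, set
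\[
T_n(\g)=\sum_{|j|<n}J_n^{(j)}\otimes\hat\g_j,\qquad \mathcal C_n(\g)=\sum_jZ_n^j\otimes\hat\g_j ,
\]
where $J_n^{(j)}$ has ones in the positions $(i,k)$ with $i-k=j$ and zeros elsewhere, and $Z_n$ is the cyclic down shift. We write $\mathcal A_n$ for either of the two families. In the Fourier basis, $\mathcal C_n(\g)$ is block diagonal with blocks $\g(2\pi i/n)$, $0\le i<n$. For Hermitian $\g$ we have the standard implications
\begin{equation}\label{eq:pos}
\g\ge0\ \Longrightarrow\ \mathcal A_n(\g)\ge0\text{ for all }n,\qquad
\mathcal A_n(\g)\ge0\text{ for infinitely many }n\ \Longrightarrow\ \g\ge0 .
\end{equation}
For circulants they follow from the diagonalization and the density of the grid points. For Toeplitz matrices the first follows from $x^HT_n(\g)x=\frac1{2\pi}\int_{-\pi}^{\pi}X^H\g X\,d\theta$, where $X=\sum_kx_k\e^{\iota k\theta}$. For the second, take $x_k=n^{-1/2}\e^{-\iota k\theta}w$, so that $x^HT_n(\g)x\to w^H\g(\theta)w$.

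Throughout, $\f$ is a Hermitian $d\times d$ trigonometric polynomial, $d\ge2$, that satisfies the hypothesis of \cite{BDFF}:
\begin{equation}\label{eq:H}
\f(\theta)>0\quad\text{for }\theta\neq\theta_0\ ({\rm mod}\ 2\pi),\qquad \ker\f(\theta_0)=\mathbb Cq,\quad\|q\|_2=1 .
\end{equation}
Its eigenvalue functions are $\lambda_1\le\dots\le\lambda_d$, and $\|\f\|_\infty=\max_\theta\lambda_d(\theta)$. By continuity $\lambda_2,\dots,\lambda_d$ lie between two positive constants. Hence $\lambda_1$ is comparable to the trigonometric polynomial $\det\f$, and it vanishes at $\theta_0$ to a finite order $\beta$.

\section{Aggregation with Block Smoothing: Convergence Analysis}\label{sec:analysis}

In this section $A=\mathcal A_n(\f)$, and $\gamma_n$ denotes the least constant in \eqref{eq:AP}. The proof of the main theorem, in Subsection \ref{ssec:approx}, uses only \eqref{eq:pos} and Lemma \ref{lem:symbol} from what precedes it.

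\subsection{The Aggregation Operator and Its Coarse Symbol}\label{ssec:symbol}

Following \cite{BDFF}, we take
\begin{equation}\label{eq:P}
P=I_n\otimes q,\qquad \tilde f=q^H\f q .
\end{equation}
The product rule for Kronecker products gives
\begin{equation}\label{eq:G}
A_c=\mathcal A_n(\tilde f),\qquad G=I-PP^H=\mathcal A_n(I_d-qq^H).
\end{equation}
Each $\gamma_n$ is finite. Indeed, $T_n(\f)>0$ by the integral formula above, and a null vector of $\mathcal C_n(\f)$ has the form $v\otimes q$. The issue is uniformity in $n$, and it is governed by
\[
\kappa=\sup_{\theta\ne\theta_0}\frac{\tilde f(\theta)}{\lambda_1(\theta)\lambda_2(\theta)} .
\]

\begin{lemma}\label{lem:symbol}
The function $\tilde f$ vanishes only at $\theta_0$, to an even order $\tilde\beta$ with $2\le\tilde\beta\le\beta$. Moreover, $\kappa<\infty$ if and only if $\tilde\beta=\beta$.
\end{lemma}
\begin{proof}
We have $\tilde f\ge\lambda_1\ge0$ and $\tilde f(\theta_0)=0$, and the zeros of a nonnegative trigonometric polynomial have even order. Near $\theta_0$, the quotient that defines $\kappa$ is comparable to $|\theta-\theta_0|^{\tilde\beta-\beta}$. Elsewhere it is continuous.
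\end{proof}

\subsection{The Block Jacobi Smoother}\label{ssec:smooth}

Let $D=I_n\otimes\hat\f_0$ and $V=I-\omega D^{-1}A$, so that $V^*=V$. The mean value $\hat\f_0$ is positive definite. We fix $\omega$ with
\begin{equation}\label{eq:omega}
0<\omega<2/\sigma,\qquad \sigma=\big\|\hat\f_0^{-1/2}\f\,\hat\f_0^{-1/2}\big\|_\infty .
\end{equation}
The next lemma is \cite[Theorem 3]{BDFF} with an explicit constant. It uses only $\f\ge0$ and $\hat\f_0>0$, and it also holds for $d=1$.

\begin{lemma}\label{lem:smooth}
With $a=\omega(2-\omega\sigma)/\|\hat\f_0\|_2$, we have $\|Vx\|_A^2\le\|x\|_A^2-a\|Ax\|_2^2$ for all $x$.
\end{lemma}
\begin{proof}
By \eqref{eq:pos}, $A\le\sigma D$. Hence, for $r=Ax$,
\[
\|x\|_A^2-\|Vx\|_A^2=2\omega\, r^HD^{-1}r-\omega^2r^HD^{-1}AD^{-1}r\ge\omega(2-\omega\sigma)\,r^HD^{-1}r\ge a\|r\|_2^2 .\qedhere
\]
\end{proof}

\subsection{The Approximation Property}\label{ssec:approx}

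We now prove the main result, which corrects Theorems 2 and 5 of \cite{BDFF} together.

\begin{theorem}\label{thm:main}
Let $\f$ satisfy \eqref{eq:H}, let $A=\mathcal C_n(\f)$ or $A=T_n(\f)$, and let $P=I_n\otimes q$. The approximation property \eqref{eq:AP} holds with a constant independent of $n$ if and only if $\tilde\beta=\beta$. In that case one can take $\gamma=\kappa$, and otherwise $\gamma_n\to\infty$. In particular, if $\beta=2$, then $\tilde\beta=2$ and \eqref{eq:AP} holds uniformly in $n$.
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta_0$, and write vectors of $\mathbb C^d$ in an orthonormal eigenbasis of $\f=\f(\theta)$. We apply Lagrange's identity
\[
\|u\|_2^2\|v\|_2^2-|u^Hv|^2=\sum_{i<j}|u_iv_j-u_jv_i|^2
\]
to the pairs $(q,w)$ and $(\f^{1/2}q,\f^{1/2}w)$. Since $\lambda_1\lambda_2\le\lambda_i\lambda_j$ for $i<j$, every $w\in\mathbb C^d$ satisfies
\begin{equation}\label{eq:key}
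\lambda_1\lambda_2\big(\|w\|_2^2-|q^Hw|^2\big)\le\sum_{i<j}\lambda_i\lambda_j|q_iw_j-q_jw_i|^2=(q^H\f q)(w^H\f w)-|q^H\f w|^2 .
\end{equation}
If $\tilde\beta=\beta$, then $\kappa<\infty$, and dropping the last term gives $I_d-qq^H\le\kappa\f(\theta)$. This extends to $\theta_0$ by continuity, so $G\le\kappa A$ by \eqref{eq:pos} and \eqref{eq:G}.

Conversely, let $\gamma_n\le\gamma$ for infinitely many $n$. By \eqref{eq:pos}, $I_d-qq^H\le\gamma\f(\theta)$. The $(1,1)$ entry of this inequality is $1-|q_1|^2\le\gamma\lambda_1$, and therefore
\[
\tilde f=\sum_i\lambda_i|q_i|^2\le\lambda_1+\lambda_d(1-|q_1|^2)\le(1+\gamma\|\f\|_\infty)\,\lambda_1 .
\]
Thus $\kappa<\infty$, that is, $\tilde\beta=\beta$. The last assertion follows from $2\le\tilde\beta\le\beta$.
\end{proof}

\begin{remark}\label{rem:sharp}
For $d=2$, \eqref{eq:key} is an equality. Choosing $w\neq0$ with $q^H\f w=0$ shows that $\tilde f/\det\f$ is the best constant at the point $\theta$. Hence $\sup_n\gamma_n=\kappa$.
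\end{remark}

\begin{remark}
The converse shows where the arguments of \cite{BDFF} fail. Remark 2 of that paper lets $\theta\to\theta_0$ with a fixed test vector, whereas the decisive test vector is the first eigenvector of $\f(\theta)$, which moves with $\theta$. In the proof of its Theorem 2, $q$ is replaced by this moving eigenvector inside a limit of the form $0/0$.
\end{remark}

\subsection{Two-Grid and V-cycle Optimality}\label{ssec:conv}

The first result converts $\gamma_n$ into convergence rates. The upper bound is that of Ruge and St\"uben \cite{RS} for an exact coarse solver, and it follows Notay \cite{Notay} for an inexact one. The lower bound is in the spirit of \cite{FVZ}.

\begin{lemma}\label{lem:rate}
Let $P\in\mathbb C^{dn\times n}$ be any full rank matrix with $\gamma_n<\infty$, and let $\omega$ satisfy \eqref{eq:omega}. If $\eta=\|E_c\|_{A_c}\le1$, then
\[
\|E\|_A^2\le1-(1-\eta^2)\,a/\gamma_n .
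\]
For the TGM we also have $\rho(E)\ge1-\omega\|\hat\f_0^{-1}\|_2/\gamma_n$.
\end{lemma}
\begin{proof}
If $P^HAz=0$, then $\|z\|_A^2=(Az)^HGz\le\sqrt{\gamma_n}\,\|Az\|_2\|z\|_A$. Lemma \ref{lem:smooth} then gives $\|V\|_A\le1$ and
\[
\|(I-\Pi)V\|_A^2=\|V(I-\Pi)\|_A^2\le1-a/\gamma_n .
\]
The upper bound follows because $E^*=M^*V$ and, by \eqref{eq:M},
\[
\|M^*Vx\|_A^2\le(1-\eta^2)\|(I-\Pi)Vx\|_A^2+\eta^2\|Vx\|_A^2 .
\]
For the lower bound, choose $z$ with $\|z\|_A=1$ and $z^HGz=\gamma_n$. Since $\gamma_nA-G\ge0$, we have $\gamma_nAz=Gz$. Hence $\Pi z=0$ and $\|Az\|_2^2=1/\gamma_n$. The matrix $V(I-\Pi)$ has the same spectral radius as the self-adjoint $(I-\Pi)V(I-\Pi)$. The Rayleigh quotient of the latter at $z$ is $1-\omega(Az)^HD^{-1}Az\ge1-\omega\|\hat\f_0^{-1}\|_2/\gamma_n$.
\end{proof}

It remains to solve the scalar problem. Let $g_1$ be a nonnegative trigonometric polynomial whose only zero is $\theta_0$, of order $2m$. Let $n$ be divisible by $2^{L-1}$, and put $n_\ell=n/2^{\ell-1}$, $\xi_\ell=2^{\ell-1}\theta_0$ and $A_\ell=\mathcal C_{n_\ell}(g_\ell)$. For $1\le\ell<L$ define
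\begin{equation}\label{eq:scalar}
p_\ell(\theta)=\cos^{2m}\frac{\theta-\xi_\ell}{2},\qquad P_\ell=\mathcal C_{n_\ell}(p_\ell)K_\ell,\qquad V_\ell=I-\frac{A_\ell}{\|g_\ell\|_\infty},
\end{equation}
where $K_\ell$ consists of the columns $0,2,4,\dots$ of the identity. For $m=1$ and $\theta_0=0$, $P_\ell$ is linear interpolation up to scaling. The matrix $K_\ell$ maps the unit Fourier vector of frequency $2\theta$ to the normalized sum of those of frequencies $\theta$ and $\theta+\pi$. Hence $A_{\ell+1}=P_\ell^HA_\ell P_\ell$ if we set
\begin{equation}\label{eq:rec}
2g_{\ell+1}(2\theta)=(p_\ell^2g_\ell)(\theta)+(p_\ell^2g_\ell)(\theta+\pi).
\end{equation}
Level $L$ is solved exactly, and $E_\ell$ denotes the V-cycle started at level $\ell$. The optimality of such cycles is due to Aric\`o, Donatelli and Serra-Capizzano \cite{ADS,AD}. We include a proof, which uses McCormick's induction \cite{McC} and a periodized B-spline symbol familiar from spline theory.

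\begin{lemma}\label{lem:scalar}
There is $\delta\in(0,1)$, depending only on $g_1$, such that $\|E_1\|_{A_1}^2\le1-\delta$.
\end{lemma}
\begin{proof}
Put $c=\cos^{2m}(t/2)$ and $s=\sin^{2m}(t/2)$. Write $g_\ell(\xi_\ell+t)=s\,h_\ell(t)$, and abbreviate $h=h_\ell(t)$, $h'=h_\ell(t+\pi)$. The function $h_1$ is continuous, periodic and positive. So is every $h_\ell$, since \eqref{eq:rec} becomes
\[
h_{\ell+1}(2t)=2^{-2m-1}(ch+sh').
\]
Let $\sinc u=(\sin u)/u$. The function $\phi(t)=\sum_{k\in\mathbb Z}\sinc^{2m}(t/2+k\pi)$ is also continuous, periodic and positive. From $\sinc2u=\cos u\sinc u$, separating even and odd $k$, we get $\phi(2t)=c\,\phi(t)+s\,\phi(t+\pi)$. Each value of $2^{2m+1}h_{\ell+1}/\phi$ is therefore a convex combination of two values of $h_\ell/\phi$. Consequently $\max h_\ell/\min h_\ell\le R$, with $R$ independent of $\ell$.

The space splits into the mutually orthogonal planes spanned by the Fourier vectors of frequencies $\xi_\ell+t$ and $\xi_\ell+t+\pi$. On such a plane $A_\ell=\diag(sh,ch')$, and the range of $P_\ell$ is spanned by $(c,s)^T$. Its $A_\ell$-orthogonal complement is spanned by $z=(h',-h)^T$. Since $c+s\ge2^{1-m}$ and $\|g_\ell\|_\infty\le\max h_\ell$, every $y$ in the plane satisfies
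\[
\|(I-\Pi)y\|_{A_\ell}^2=\frac{|z^HA_\ell y|^2}{\|z\|_{A_\ell}^2}\le\frac{h^2+h'^2}{hh'(ch+sh')}\,\|A_\ell y\|_2^2\le\frac{2^mR^2}{\|g_\ell\|_\infty}\,\|A_\ell y\|_2^2 .
\]
By orthogonality the resulting bound holds for all $y$. Lemma \ref{lem:smooth} applies to $V_\ell$ with $a=1/\|g_\ell\|_\infty$. With $\delta=2^{-m}R^{-2}$ it gives
\[
\|V_\ell y\|_{A_\ell}^2\le(1-\delta)\|(I-\Pi)y\|_{A_\ell}^2+\|\Pi y\|_{A_\ell}^2 .
\]
Taking $y=Mx$ and using \eqref{eq:M}, we obtain $\|E_\ell\|_{A_\ell}^2\le\max\{1-\delta,\|E_{\ell+1}\|_{A_{\ell+1}}^2\}$. Since $E_L=0$, the claim follows.
\end{proof}

\begin{corollary}\label{cor:conv}
Assume \eqref{eq:H} and \eqref{eq:omega}, and let $P=I_n\otimes q$.
\begin{enumerate}
\item[(i)] The TGM for $\mathcal C_n(\f)$ or $T_n(\f)$ is optimal if and only if $\tilde\beta=\beta$. In that case $\|E\|_A^2\le1-a/\kappa$, and otherwise $\rho(E)\to1$ as $n\to\infty$.
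\item[(ii)] Let $\tilde\beta=\beta$ and $A=\mathcal C_n(\f)$, with $n$ divisible by $2^{L-1}$. If the coarse solver is the scalar cycle \eqref{eq:scalar} with $g_1=\tilde f$, then the resulting V-cycle is optimal, with $\|E\|_A^2\le1-\delta a/\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
Insert Theorem \ref{thm:main} into Lemma \ref{lem:rate}, with $\eta=0$ for (i) and $\eta^2\le1-\delta$ for (ii).
\end{proof}

\begin{remark}
Since $\|V\|_A\le1$, further pre- or post-smoothing steps preserve the upper bounds. By Lemma \ref{lem:rate}, any optimal solver for $\mathcal A_n(\tilde f)$ can replace the scalar cycle in (ii), also in the Toeplitz case. We do not claim V-cycle optimality for every $p_\ell$ that meets only the two-grid conditions listed in \cite[Subsection 3.4]{BDFF}. The additional conditions that a V-cycle requires are discussed in \cite{ADS,NN10}.
\end{remark}

\subsection{A Grid Transfer Operator for Zeros of Any Order}\label{ssec:adj}

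Inequality \eqref{eq:key} holds with any unit vector in place of $q$, so the vector may depend on $\theta$. We choose it parallel to $\f^{-1}q$, which is the ideal interpolation of algebraic multigrid \cite{FV}, and clear the denominator to keep $P$ banded. Let $\adj$ denote the adjugate matrix, and set
\[
\p=\adj(\f)\,q,\qquad\mu=q^H\adj(\f)\,q .
\]
Both are trigonometric polynomials. Moreover $\mu>0$ everywhere, because $\adj(\f)>0$ for $\theta\ne\theta_0$ and $\mu(\theta_0)=\lambda_2(\theta_0)\cdots\lambda_d(\theta_0)$.

\begin{theorem}\label{thm:adj}
Let $\f$ satisfy \eqref{eq:H}, with any $\beta$, and take $A=\mathcal C_n(\f)$ and $P=\mathcal C_n(\p)\in\mathbb C^{dn\times n}$. Then $A_c=\mathcal C_n(\mu\det\f)$, and this scalar symbol vanishes only at $\theta_0$, to order $\beta$. The approximation property holds for every $n$ with
\[
\gamma=\kappa':=\|\f\|_\infty^{d-2}/\min\mu .
\]
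Under \eqref{eq:omega}, the TGM and the V-cycle of Corollary \ref{cor:conv}, now with $g_1=\mu\det\f$, are optimal and satisfy the same bounds with $\kappa'$ in place of $\kappa$.
\end{theorem}
\begin{proof}
From $\f\p=(\det\f)q$ we get $\p^H\f\p=\mu\det\f$, which is the first claim. Also $\|\p\|_2\ge q^H\p=\mu>0$, so $P$ has full rank. For $\theta\neq\theta_0$, inequality \eqref{eq:key} with $\p/\|\p\|_2$ in place of $q$ gives
\[
I_d-\frac{\p\p^H}{\|\p\|_2^2}\le\frac{\mu\det\f}{\|\p\|_2^2\,\lambda_1\lambda_2}\,\f\le\kappa'\f .
\]
The outer inequality extends to $\theta_0$ by continuity. At the grid points, its left-hand side gives the Fourier blocks of $G$. Thus $G\le\kappa'A$, and Lemmas \ref{lem:rate} and \ref{lem:scalar} apply.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the criterion on two symbols with $d=2$, $\theta_0=0$ and $q=[1,1]^T/\sqrt2$.

\subsection{Quadratic Lagrangian Finite Elements}

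The test problems of \cite[Subsection 4.1]{BDFF} all have $\beta=2$, so Theorem \ref{thm:main} applies to them with no further check. For instance,
\[
\f(\theta)=\frac13\begin{bmatrix}16&-8(1+\e^{\iota\theta})\\-8(1+\e^{-\iota\theta})&14+2\cos\theta\end{bmatrix}
\]
has $\tilde f=\frac73(1-\cos\theta)$ and $\det\f=\frac{32}3(1-\cos\theta)$. By Remark \ref{rem:sharp}, the best uniform constant is $\kappa=7/32$.

\subsection{A Counterexample: the Biharmonic Stencil}\label{ssec:counter}

Grouping the unknowns of the stencil $[1,-4,6,-4,1]$ in pairs gives
\[
\f(\theta)=\begin{bmatrix}6+2\cos\theta&-4(1+\e^{\iota\theta})\\-4(1+\e^{-\iota\theta})&6+2\cos\theta\end{bmatrix},\qquad
\det\f=(2-2\cos\theta)^2,\qquad\tilde f=2-2\cos\theta .
\]
The trace is positive and $\f(0)q=0$, so \eqref{eq:H} holds. Here $\beta=4$ and $\tilde\beta=2$, which contradicts \cite[Theorem 2]{BDFF}.

The failure of \cite[Theorem 5]{BDFF} can also be checked directly. Let $n\ge3$, $A=\mathcal C_n(\f)$ and $x_j=\e^{\iota\pi j/n}$ for $0\le j<2n$. Then
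\[
\|x\|_A^2=16\sin^4\!\Big(\frac{\pi}{2n}\Big)\|x\|_2^2,\qquad
\min_y\|x-Py\|_2^2=\frac12\sum_{k=0}^{n-1}|x_{2k+1}-x_{2k}|^2=\sin^2\!\Big(\frac\pi{2n}\Big)\|x\|_2^2 .
\]
Hence $\gamma_n\ge n^2/(4\pi^2)$, and the spectral radius of the TGM tends to $1$. This agrees with the classical rule that piecewise constant transfers are too weak for fourth order problems \cite{Hemker}. The order $\beta$ alone does not decide the matter, since $\diag((2-2\cos\theta)^m,1)$ has $\tilde\beta=\beta=2m$.

For the biharmonic symbol, Theorem \ref{thm:adj} gives
\[
\p=\frac1{\sqrt2}\begin{bmatrix}\e^{-\iota\theta}+10+5\e^{\iota\theta}\\5\e^{-\iota\theta}+10+\e^{\iota\theta}\end{bmatrix},\qquad\mu=10+6\cos\theta,\qquad\kappa'=\frac14 .
\]
Up to scaling, the columns of $P$ carry the quartic B-spline mask $[1,5,10,10,5,1]$.

\section{Conclusions}\label{sec:concl}

Under \eqref{eq:H}, aggregation by the null vector has a uniform approximation property exactly when it preserves the order of the zero. Lagrange's identity proves one direction, and testing with the first eigenvector proves the other. This establishes the main theorem of \cite{BDFF} for all zeros of order two and identifies every other symbol for which it is true. For circulant matrices, the remaining symbols are covered by the operator generated by $\adj(\f)q$. We have not treated the boundary corrections that this operator may need for Toeplitz matrices, nor the scalar Toeplitz V-cycle.

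\end{document}
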